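# Exponential Mixtures and the Smallest Eigenvalue of Gram Matrices with a Variance Profile

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $\mathbf W=\mathbf H\mathbf H^\dagger$, where $\mathbf H$ is an $n\times n$ matrix of independent centered complex Gaussians. With equal variances, the smallest eigenvalue of $\mathbf W$ is exponentially distributed. We ask whether unequal variances merely make its rate random. We prove that they do, in every dimension, when the matrix of reciprocal variances has rank at most two, and we give the law of the rate. This covers all $2\times2$ profiles, square Kronecker models, and all square systems whose receive antennas occupy two sites. Rank two cannot be replaced by rank three: for every $n\ge3$, some three-site profile fails. For arbitrary positive variances, the law is still a signed mixture in the sense of Schwartz distributions. The positive results rest on an exact unitary integral, valid on an open set of profiles. They give a closed form for every $2\times2$ profile and, where they apply, make a known approximate bound on the outage data rate rigorous.

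**Index Terms**—Random matrix theory, variance profile, smallest eigenvalue, complete monotonicity, distributed antennas.

## I. Introduction

We study the smallest eigenvalue $\lambda_{\min}$ of $\mathbf W=\mathbf H\mathbf H^\dagger$, where $\mathbf H$ is $n\times n$ with independent entries
$$\mathbf H_{ij}\sim\mathcal{CN}(0,\phi_{ij}),\qquad \phi_{ij}>0. \tag{1}$$
This eigenvalue is the gain of the weakest eigenmode of a Rayleigh channel with distributed antennas. We write $\mathbf\Phi=(\phi_{ij})$ and $S(x)=\mathbb P(\lambda_{\min}>x)$.

Exact expressions for $S$ are known for special profiles. Edelman [2] showed that $S(x)=e^{-nx}$ for unit variances. The law is also exponential in the square generalized Wishart model of Borodin and Péché [3], as their eigenvalue density shows. For Kronecker profiles, Forrester [4] expressed $S$ as a determinant, building on [5]. Sums of two nonsingular Wishart matrices with unequal covariances are treated in [6], [7], where the joint eigenvalue density is explicit if one covariance is scalar.

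Auguin, Morales-Jimenez and McKay [1] considered $n=2$. They computed $S$ when the first row of $\mathbf\Phi$ has entries $\phi_1<\phi_2$ and the second row is constant, equal to $\phi_3$. Their expression [1, eq. (6)] involves exponential integrals, but it can be rewritten as
$$S(x)=\frac1{\phi_2-\phi_1}\int_{\phi_1}^{\phi_2}e^{-x(1/\phi+1/\phi_3)}\,d\phi . \tag{2}$$
In this example $\lambda_{\min}$ is a *mixture of exponentials*: there is a random rate $T>0$ such that $S(x)=\mathbb E\,e^{-xT}$. The weakest eigenmode then has the law of a scalar Rayleigh link with a random mean power. Is this true for every profile? To our knowledge, the question has not been raised.

We show that the answer is yes whenever the matrix $(1/\phi_{ij})$ has rank at most two, and that it can be no at rank three. The positive answer comes from a formula for $S$ as an integral of exponentials over the unitary group. The weight in this integral is complex in general, but positive at rank two. The negative answer comes from an oscillatory integral that decays more slowly than any mixture allows. We do not classify all the profiles of rank three or more that give a mixture.

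These results extend the formula of [1] to four arbitrary variances and to two receive sites with any numbers of antennas. For those systems they also show that the approximate outage bound of [1] is a true bound.

## II. Main results

A matrix is called *positive* if all its entries are positive. Let $\mathbf A=(a_{ij})=(1/\phi_{ij})$, let $\mathbf J$ be the all-ones matrix, and let $\odot$ denote the entrywise product. We write $d\mathbf U$ for the Haar probability measure on $U(n)$, and set
$$Q(\mathbf X)=\sum_{i,j}a_{ij}|x_{ij}|^2,\qquad K_{\mathbf C}=\prod_{i,j}c_{ij},\qquad w_{\mathbf C}(\mathbf U)=\frac{\det(\mathbf C\odot\mathbf U)}{\det\mathbf U}.$$
The positive matrices $\mathbf C$ for which $w_{\mathbf C}$ has no zero on $U(n)$ form an open set. Let $\mathcal D$ be its connected component containing $\mathbf J$.

**Lemma 1.** *If $\mathbf C$ is positive and has rank at most two, then $w_{\mathbf C}>0$ on $U(n)$ and $\mathbf C\in\mathcal D$.*

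*Proof.* See Appendix A. ∎

**Theorem 1.** *If $\mathbf A\in\mathcal D$, then for all $x\ge0$,*
$$S(x)=K_{\mathbf A}\int_{U(n)}\frac{e^{-xQ(\mathbf U)}}{w_{\mathbf A}(\mathbf U)^n}\,d\mathbf U. \tag{3}$$
*More generally, if $a_{ij}=b_{ij}/c_{ij}$ with $\mathbf B,\mathbf C\in\mathcal D$, then*
$$S(x)=K_{\mathbf B}\int_{U(n)}\frac{\exp\left(-x\operatorname{tr}[(\mathbf C\odot\mathbf U)^{-1}(\mathbf B\odot\mathbf U)]\right)}{w_{\mathbf B}(\mathbf U)^n}\,d\mathbf U. \tag{4}$$

*Proof.* See Appendix B. In outline, once $\mathbf W$ is fixed we have $\mathbf H^\dagger=\mathbf H^{-1}\mathbf W$, so the Gaussian weight extends holomorphically in $\mathbf H$. Moving the contour makes the exponent linear in $\mathbf W$, which can then be integrated out. ∎

**Theorem 2.** *The eigenvalue $\lambda_{\min}$ is a mixture of exponentials in each of the following cases:*

1. *$\mathbf A$ has rank at most two. Then $T=Q(\mathbf U)$, where $\mathbf U$ has density $K_{\mathbf A}w_{\mathbf A}^{-n}$ with respect to Haar measure.*
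2. *$\mathbf A$ lies in a sufficiently small neighborhood of a positive matrix of rank at most two.*
3. *$a_{ij}=b_{ij}/c_{ij}$, where the $n\times2n$ matrix $[\mathbf B\ \ \mathbf C]$ is positive and has rank at most two.*

*Proof.* In case 1, Lemma 1 shows that (3) applies and that its weight is positive. Taking $x=0$ shows that the weight has total mass one.

In case 2, we have $\mathbf A\in\mathcal D$ because $\mathcal D$ is open, and $\operatorname{Re}w_{\mathbf A}^{-n}>0$ because $U(n)$ is compact. Since $Q$ is real, it suffices to take real parts in (3).

In case 3, Lemma 1 shows that (4) applies with a positive weight. The trace in (4) is the derivative of $\log w_{\mathbf C+\tau\mathbf B}(\mathbf U)$ at $\tau=0$. It is real, because $\mathbf C+\tau\mathbf B$ is positive and has rank at most two for small real $\tau$. Thus $S(x)=\mathbb E\,e^{-xT}$ with $T$ real, and $S(x)\to0$ forces $T>0$. ∎

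Transposing $\mathbf\Phi$ does not change the law of $\lambda_{\min}$, so rows and columns may be exchanged in all our statements. The next result shows that the bound on the rank is sharp.

**Theorem 3.** *Split $n\ge3$ rows into three nonempty groups, in any way. There is a positive profile, with identical rows within each group, for which $\lambda_{\min}$ is not a mixture of exponentials. The same holds for all profiles close enough to it. For $n=3$, one may take*
$$\mathbf\Phi=\begin{pmatrix}\varepsilon&1&1\\1&\varepsilon&1\\1&1&\varepsilon\end{pmatrix} \tag{5}$$
*with any sufficiently small $\varepsilon>0$.*

*Proof.* See Appendix C. ∎

A weaker representation holds without any restriction. Let $t_-$ and $t_+$ be the minimum and maximum of $\sum_i a_{i\pi(i)}$ over permutations $\pi$.

**Theorem 4.** *For every positive profile there is a unique real Schwartz distribution $\mu$, supported in $[t_-,t_+]$, such that $S(x)=\langle\mu,e^{-xt}\rangle$ for all $x\ge0$.*

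*Proof.* See Appendix D. ∎

Thus $\lambda_{\min}$ is a mixture of exponentials exactly when $\mu\ge0$, and $\mu$ is then the law of $T$.

**Remark 1 (The role of rank three).** For $n=3$, the quantity $\operatorname{Im}w_{\mathbf A}(\mathbf U)$ is linear in each row of $\mathbf A$. By Lemma 1, it vanishes when two rows coincide. Hence
$$\operatorname{Im}w_{\mathbf A}(\mathbf U)=\det\mathbf A\cdot\operatorname{Im}\frac{u_{11}u_{22}u_{33}}{\det\mathbf U}.$$
Up to sign, the last factor is the Jarlskog invariant of $\mathbf U$ [8]. It does not vanish identically, so $w_{\mathbf A}$ stops being real precisely at rank three.

### A. Profiles with grouped rows

Antennas at the same site have identical rows in $\mathbf\Phi$. With two sites, the random rate has a simple description.

**Corollary 1.** *Let $1\le k<n$. Suppose that the first $k$ rows of $\mathbf\Phi$ coincide, and so do the last $n-k$. Put*
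$$\mathbf A_1=\operatorname{diag}(a_{1j}),\qquad \mathbf A_2=\operatorname{diag}(a_{nj}),\qquad \mathbf\Sigma=\mathbf A_2\mathbf A_1^{-1}.$$
*Let $\mathbf\Pi$ be the orthogonal projection onto the span of $k$ independent $\mathcal{CN}(\mathbf 0,\mathbf\Sigma)$ vectors. Then $S(x)=\mathbb E\,e^{-xT}$ with*
$$T=\operatorname{tr}\left[\mathbf A_1\mathbf\Pi+\mathbf A_2(\mathbf I-\mathbf\Pi)\right]. \tag{6}$$

**Corollary 2.** *Let $n=2$, $p_1=\phi_{12}\phi_{21}$ and $p_2=\phi_{11}\phi_{22}$. For all positive variances,*
$$S(x)=\int_0^1\exp\left(-x\,\frac{u(\phi_{11}+\phi_{22})+(1-u)(\phi_{12}+\phi_{21})}{up_2+(1-u)p_1}\right)du. \tag{7}$$
*If $p_1\ne p_2$, define*
$$\gamma=\frac{\phi_{11}+\phi_{22}-\phi_{12}-\phi_{21}}{p_2-p_1},\qquad \delta=\phi_{11}+\phi_{22}-\gamma p_2 .$$
*Then*
$$S(x)=\frac{e^{-\gamma x}}{p_2-p_1}\Big[\,p\,e^{-\delta x/p}+\delta x\operatorname{Ei}(-\delta x/p)\Big]_{p=p_1}^{p=p_2}, \tag{8}$$
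*where $\operatorname{Ei}$ is the exponential integral and its term is omitted if $\delta x=0$.*

*Proof.* Both corollaries are proved in Appendix E. ∎

When $\phi_{21}=\phi_{22}=\phi_3$, we get $\gamma=1/\phi_3$ and $\delta=\phi_3$, and (8) becomes [1, eq. (6)]. When $p_1=p_2$, the rate in (7) is uniform on $[t_-,t_+]$.

**Remark 2 (Three groups).** Three groups of identical rows still give a mixture if, in every column, the variance of the second group lies between those of the other two. Indexing rows by their group, write $a_{2j}=\theta_ja_{1j}+(1-\theta_j)a_{3j}$. If all $\theta_j$ lie in $(0,1)$, take $(c_{1j},c_{2j},c_{3j})=(\theta_j,1,1-\theta_j)$ and $\mathbf B=\mathbf A\odot\mathbf C$. In $[\mathbf B\ \ \mathbf C]$, the second row type is the sum of the other two, so case 3 of Theorem 2 applies. The endpoint values of $\theta_j$ follow from the closure property in Appendix C.

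### B. Connection to Kronecker and generalized Wishart models

Two classical models each make one factor of (3) constant.

For a Kronecker profile, $a_{ij}=r_is_j$, the weight $K_{\mathbf A}w_{\mathbf A}^{-n}$ equals one. Then (3) is the Harish-Chandra–Itzykson–Zuber integral, and hence a determinant, as in [4].

For the model of [3], $a_{ij}=r_i+s_j$, the function $Q$ is constant on $U(n)$. Then $\lambda_{\min}$ is exponential with rate $\sum_i(r_i+s_i)$.

Both models have rank at most two. Appendix A shows that every positive matrix of rank at most two is an entrywise product of one matrix of each kind.

## III. Outage performance of multi-user systems with distributed antennas

Consider $n$ single-antenna users and $n$ receive antennas, with channel (1), signal-to-noise ratio (SNR) $\rho$ and zero-forcing detection. User $i$ has output SNR $\rho/[(\mathbf H^\dagger\mathbf H)^{-1}]_{ii}\ge\rho\lambda_{\min}$. Let $R_{\rm out}(\epsilon)$ be the largest rate that all users support simultaneously with probability at least $1-\epsilon$. With $F=1-S$, it follows as in [1] that
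$$R_{\rm out}(\epsilon)\ge\log_2\left(1+\rho F^{-1}(\epsilon)\right). \tag{9}$$
In [1], $F(x)$ is replaced by its tangent $a(\mathbf\Phi)x$, where $a(\mathbf\Phi)=F'(0)$. This gives an approximate bound for small $\epsilon$. The mixture property gives a rigorous and stronger bound at every outage level.

**Proposition 1.** *If $\lambda_{\min}$ is a mixture of exponentials, then $a(\mathbf\Phi)=\mathbb E\,T$ and, for all $0<\epsilon<1$,*
$$R_{\rm out}(\epsilon)\ge\log_2\left(1+\frac{\rho}{a(\mathbf\Phi)}\log\frac1{1-\epsilon}\right)\ge\log_2\left(1+\frac{\rho\epsilon}{a(\mathbf\Phi)}\right). \tag{10}$$
*In the two-site setting of Corollary 1, with $L=\max\phi_{ij}/\min\phi_{ij}$, we also have*
$$0\le S(x)-e^{-a(\mathbf\Phi)x}\le\frac{L^2(L-1)^2}{n^2}\qquad\text{for all }x\ge0. \tag{11}$$

*Proof.* See Appendix F. ∎

The last expression in (10) is the approximate bound [1, eq. (12)]. We do not know whether the first inequality in (10) holds for every profile.

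For two users and $p_1\neq p_2$, Corollary 2 gives
$$a(\mathbf\Phi)=\gamma+\delta\,\frac{\log p_2-\log p_1}{p_2-p_1}.$$
Within the three-variance family of [1], asymmetry in the first row lowers the bound (10). With four variances, asymmetry can raise it. Take $\phi_{11}=\phi_{22}=1+\theta$ and $\phi_{12}=\phi_{21}=1-\theta$, with $0<\theta<1$, so that the total gain is $4$. Then
$$a(\mathbf\Phi)=1+\frac{1-\theta^2}{2\theta}\log\frac{1+\theta}{1-\theta}.$$
This is smaller than the value $2$ of the flat profile, and it tends to $1$ as $\theta\to1$.

## Appendix

### A. Proof of Lemma 1

The rows of $\mathbf C$ generate a pointed cone of dimension at most two. So there are two rows $\mathbf f,\mathbf g$ such that row $i$ equals $\alpha_i\mathbf f+\beta_i\mathbf g$, with $\alpha_i,\beta_i\ge0$ not both zero. Choose $\varepsilon>0$ such that $\mathbf e=\mathbf f-\varepsilon\mathbf g$ is positive. Row $i$ is then $\alpha_i\mathbf e+d_i\mathbf g$, where $d_i=\beta_i+\varepsilon\alpha_i>0$. With $r_i=\alpha_i/d_i$ and $s_j=g_j/e_j$, we obtain
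$$c_{ij}=d_ie_j(r_i+s_j),\qquad d_i>0,\quad e_j>0,\quad r_i+s_j>0. \tag{12}$$
Consequently,
$$w_{\mathbf C}(\mathbf U)=\prod_i d_ie_i\cdot\det\left(\operatorname{diag}(r)+\mathbf U\operatorname{diag}(s)\mathbf U^\dagger\right).$$
The last matrix is Hermitian, with eigenvalues at least $\min r_i+\min s_j>0$. Hence $w_{\mathbf C}>0$ for every matrix of the form (12). The parameters allowed in (12) form a convex set, and one choice gives $\mathbf J$. Therefore $\mathbf C\in\mathcal D$. ∎

### B. Proof of Theorem 1

We use Weyl's unitary trick and the shift $\mathbf W\mapsto\mathbf W+x\mathbf I$. The shift is a standard device for smallest eigenvalues; see, e.g., [9].

*Step 1: (3) for $\mathbf A$ near $\mathbf J$.* In the polar coordinates $\mathbf H=\mathbf W^{1/2}\mathbf U$, Lebesgue measure on square complex matrices is a constant multiple of $d\mathbf W\,d\mathbf U$. Since $\mathbf H^\dagger=\mathbf H^{-1}\mathbf W$, the density of $\mathbf W$ is
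$$p(\mathbf W)=c_nK_{\mathbf A}\int f(\mathbf W^{1/2}\mathbf U)\,d\mathbf U,\qquad f(\mathbf Z)=e^{-\operatorname{tr}[\mathbf Z^{-1}\mathbf W(\mathbf A\odot\mathbf Z)]},$$
where $c_n$ depends only on $n$.

For fixed $\mathbf W$, the map $\mathbf G\mapsto\int f(\mathbf G\mathbf U)\,d\mathbf U$ is holomorphic on $GL_n(\mathbb C)$. It is constant on $U(n)$ by Haar invariance, and hence constant everywhere. We may therefore replace $\mathbf G=\mathbf W^{1/2}$ by $\mathbf G=\mathbf I$, which gives
$$p(\mathbf W)=c_nK_{\mathbf A}\int e^{-\operatorname{tr}(\mathbf W\mathbf M_{\mathbf U})}\,d\mathbf U,\qquad \mathbf M_{\mathbf U}=(\mathbf A\odot\mathbf U)\mathbf U^\dagger. \tag{13}$$

If $\mathbf M$ has positive definite Hermitian part, the Wishart integral gives
$$c_n\int_{\mathbf W\succ x\mathbf I}e^{-\operatorname{tr}(\mathbf W\mathbf M)}\,d\mathbf W=e^{-x\operatorname{tr}\mathbf M}(\det\mathbf M)^{-n}.$$
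The normalization here is fixed by taking $\mathbf A=\mathbf J$ in (13). For $\mathbf A$ near $\mathbf J$, the matrix $\mathbf M_{\mathbf U}$ is uniformly close to $\mathbf I$, so Fubini's theorem applies to (13). Since $\operatorname{tr}\mathbf M_{\mathbf U}=Q(\mathbf U)$ and $\det\mathbf M_{\mathbf U}=w_{\mathbf A}(\mathbf U)$, we obtain (3).

*Step 2: (4) for $\mathbf B,\mathbf C$ near $\mathbf J$.* Let $d\mathbf Z=\bigwedge_{i,j}dz_{ij}$. The invariant form $(\det\mathbf Z)^{-n}d\mathbf Z$ restricts on $U(n)$ to a nonzero multiple of Haar measure. So (3) reads
$$S(x)=c_n'\int_{U(n)}K_{\mathbf A}\,\frac{e^{-x\operatorname{tr}[\mathbf Z^{-1}(\mathbf A\odot\mathbf Z)]}}{\det(\mathbf A\odot\mathbf Z)^n}\,d\mathbf Z .$$
The integrand is a holomorphic form of top degree, and is therefore closed. For $\mathbf B,\mathbf C$ near $\mathbf J$, the cycles $(\mathbf J+\tau(\mathbf C-\mathbf J))\odot U(n)$, $0\le\tau\le1$, avoid its singularities. By Stokes' theorem we may integrate over $\mathbf C\odot U(n)$ instead. The substitution $\mathbf Z=\mathbf C\odot\mathbf U$ has Jacobian $K_{\mathbf C}$. Since $\mathbf A\odot\mathbf C=\mathbf B$ and $K_{\mathbf A}K_{\mathbf C}=K_{\mathbf B}$, this gives (4).

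*Step 3: continuation.* The Gaussian integral defining $S(x)$ is real-analytic in the positive matrix $\mathbf A$. Hence both sides of (4) are real-analytic in $(\mathbf B,\mathbf C)$ on the connected open set $\mathcal D\times\mathcal D$. They agree near $(\mathbf J,\mathbf J)$, and so they agree throughout. Taking $\mathbf C=\mathbf J$ gives (3). ∎

### C. Proof of Theorem 3

We use the following closure property. If mixtures of exponentials converge in law to a variable with values in $(0,\infty)$, then the limit is also a mixture. This is the continuity theorem for Laplace transforms, applied to the laws of the rates. In particular, the positive profiles that do not give a mixture form an open set.

Steps 1–4 show that the limiting $3\times3$ profile $\mathbf J-\mathbf I$ does not give a mixture. Step 5 passes to positive profiles of any size.

*Step 1: a necessary decay rate.* Let $\mathcal Z\cong\mathbb C^6$ be the space of $3\times3$ matrices with zero diagonal. On this space, put $Q(\mathbf X)=\operatorname{tr}\mathbf X\mathbf X^\dagger$ and
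$$\Omega=\{\mathbf X\in\mathcal Z:\mathbf X\mathbf X^\dagger\succeq\mathbf I\},\qquad v(t)=\pi^{-6}\operatorname{vol}(\Omega\cap\{Q\le t\}).$$
Substituting $\mathbf H=\sqrt x\,\mathbf X$ gives $S(x)=x^6\int e^{-xt}\,dv(t)$.

Suppose that $S(x)=\mathbb E\,e^{-xT}$. Uniqueness of Laplace transforms gives $v'(t)=\mathbb E(t-T)_+^5/5!$, so the sixth derivative of $v'$ is a finite measure. For every smooth compactly supported $\chi$, it follows that
$$I(y):=\int_\Omega\chi(Q)\,e^{-\mathrm iyQ}\,d\mathbf X=O(y^{-6}),\qquad y\to+\infty. \tag{14}$$
We will contradict (14) by taking $\chi(6)=1$, with $\chi$ supported in a small neighborhood of $6$.

*Step 2: the critical points at level $6$.* Fix $\mathbf X_0\in\Omega$ with $Q(\mathbf X_0)=6$. Let $E=\ker(\mathbf X_0\mathbf X_0^\dagger-\mathbf I)$, which has dimension at most two. For $\mathbf X$ near $\mathbf X_0$, the block of $\mathbf X\mathbf X^\dagger-\mathbf I$ on $E^\perp$ is positive definite. Let $\mathbf Y(\mathbf X)$ be the Schur complement of that block, a Hermitian operator on $E$. Locally, $\Omega=\{\mathbf Y\succeq\mathbf 0\}$. At $\mathbf X_0$ we have $\mathbf Y=\mathbf 0$, and $d\mathbf Y$ is the compression of $d(\mathbf X\mathbf X^\dagger)$ to $E$.

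If $(\mathbf Y,Q)$ is a submersion at $\mathbf X_0$, it can be completed to a local coordinate system. Integration by parts in $Q$ then shows that a smooth cutoff near $\mathbf X_0$ contributes $O(y^{-m})$ to $I(y)$, for every $m$.

Suppose that it is not a submersion. Then $\operatorname{tr}[\mathbf\Lambda\,d(\mathbf X\mathbf X^\dagger)]=0$ at $\mathbf X_0$ for some nonzero $\mathbf\Lambda=\ell\mathbf I+\mathbf\Lambda'$, with $\ell$ real and $\mathbf\Lambda'$ Hermitian and supported on $E$. This means that $\mathbf D=\mathbf\Lambda\mathbf X_0$ is diagonal. It is nonzero because $\mathbf X_0$ is invertible.

Since $\mathbf\Lambda$ is Hermitian and commutes with $\mathbf X_0\mathbf X_0^\dagger$, both $\mathbf X_0^\dagger\mathbf D$ and $\mathbf D\mathbf X_0^\dagger$ are Hermitian. In terms of the entries of $\mathbf X_0$ and $\mathbf D$,
$$|d_i||x_{ij}|=|d_j||x_{ji}|,\qquad |d_i||x_{ji}|=|d_j||x_{ij}|.$$
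Adding gives $(|d_i|-|d_j|)(|x_{ij}|+|x_{ji}|)=0$. For $i\ne j$ the second factor is nonzero, because $\det\mathbf X_0=x_{12}x_{23}x_{31}+x_{13}x_{21}x_{32}\ne0$. After rescaling $\mathbf\Lambda$, we may therefore assume that $\mathbf D$ is unitary.

Now $\mathbf X_0\mathbf D^\dagger$ is Hermitian with zero diagonal. Its eigenvalues have modulus at least $1$, sum $0$, and sum of squares $6$. Two of them share a sign, so the third has modulus at least $2$. They must therefore be $\pm(2,-1,-1)$. Thus $\pm\mathbf X_0\mathbf D^\dagger=\mathbf z\mathbf z^\dagger-\mathbf I$ for some vector $\mathbf z$, and the zero diagonal forces $|z_i|=1$. Hence $\mathbf X_0$ belongs to
$$\mathcal O=\{\mathbf D_1(\mathbf J-\mathbf I)\mathbf D_2:\ \mathbf D_1,\mathbf D_2\text{ diagonal unitary}\}.$$

Fix a smooth cutoff that is supported near $\mathcal O$, equals one on a smaller neighborhood, and is invariant under these diagonal multiplications. Take the support of $\chi$ small enough. By compactness and a partition of unity, inserting the cutoff changes $I(y)$ by $O(y^{-m})$ for every $m$.

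*Step 3: local form near $\mathcal O$.* Use $\mathbf D_1,\mathbf D_2$ to make the five off-diagonal entries other than $x_{12}$ positive. Integrating out the five phases leaves an integral over a seven-dimensional slice through $\mathbf X_0=\mathbf J-\mathbf I$, with a smooth positive density. At this point $E=(1,1,1)^\perp$.

Step 2 showed that any nonzero multiplier $\mathbf\Lambda$ is invertible. No such multiplier is supported on $E$, so $\mathbf Y$ alone is a submersion. Since $\mathbf Y$ vanishes along $\mathcal O$, it remains a submersion on the slice. There, $\mathcal M=\{\mathbf Y=\mathbf 0\}$ is a manifold of dimension $7-4=3$.

Let $\mathbf P_E$ be the orthogonal projection onto $E$. The matrix $\mathbf X_0^{-1}=\frac12\mathbf I-\frac32\mathbf P_E$ is a multiplier, with $\mathbf D=\mathbf I$. Hence
$$dQ=3\operatorname{tr}d\mathbf Y\quad\text{at }\mathbf X_0. \tag{15}$$
In particular, $\mathbf X_0$ is a critical point of $Q|_{\mathcal M}$. We claim that it is nondegenerate.

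For small $\eta\in\mathbb R^3$, let $\mathbf R$ be the rotation through the angle $|\eta|$ about the axis $\eta$. By the implicit function theorem, the equations
$$(\mathbf R\omega)_i\,\omega_i=R_{ii},\qquad i=1,2,3, \tag{16}$$
have a smooth solution $\omega(\eta)\in\mathbb R^3$ with $\omega(0)=(1,1,1)$. The matrix $\mathbf X(\eta)=\mathbf R(\omega\omega^{\mathsf T}-\mathbf I)$ has zero diagonal, positive off-diagonal entries, and singular values $|\omega|^2-1,\,1,\,1$. So it lies in $\mathcal M$.

Summing (16) gives $\omega^{\mathsf T}\mathbf R\omega=\operatorname{tr}\mathbf R$, that is,
$$|\omega|^2-\tfrac12|\eta\times\omega|^2=3-|\eta|^2+O(|\eta|^4).$$
Therefore $|\omega|^2=3-(\eta_1\eta_2+\eta_1\eta_3+\eta_2\eta_3)+O(|\eta|^3)$, and
$$Q(\mathbf X(\eta))=6-4(\eta_1\eta_2+\eta_1\eta_3+\eta_2\eta_3)+O(|\eta|^3).$$
The Hessian of this function has rank three, and it is a pullback of the Hessian of $Q|_{\mathcal M}$. This proves the claim.

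*Step 4: asymptotics.* Take local coordinates $(\mathbf Y,\zeta)$ on the slice, with $\zeta\in\mathbb R^3$. Apply stationary phase in $\zeta$, with $\mathbf Y$ as a parameter [10, Sec. 7.7]. This gives
$$I(y)=y^{-3/2}\sum_{l=0}^4y^{-l}\int_{\mathbf Y\succeq\mathbf 0}g_l(\mathbf Y)\,e^{-\mathrm iyq(\mathbf Y)}\,d\mathbf Y+O(y^{-13/2}).$$
Here the $g_l$ are smooth and supported near $\mathbf 0$, and $g_0(\mathbf 0)\ne0$. By (15), the critical value is $q(\mathbf Y)=6+3\operatorname{tr}\mathbf Y+O(\|\mathbf Y\|^2)$.

Write $\mathbf Y=r\hat{\mathbf Y}$, where $\hat{\mathbf Y}$ ranges over the compact set $\{\hat{\mathbf Y}\succeq\mathbf 0,\ \operatorname{tr}\hat{\mathbf Y}=1\}$. Then $d\mathbf Y$ is proportional to $r^3\,dr\,d\hat{\mathbf Y}$, and $\partial_rq>0$ on the supports. Integration by parts in $r$ gives, uniformly in $\hat{\mathbf Y}$,
$$\int_0^\infty g_l(r\hat{\mathbf Y})\,e^{-\mathrm iyq(r\hat{\mathbf Y})}\,r^3\,dr=\frac{6\,g_l(\mathbf 0)\,e^{-6\mathrm iy}}{(3\mathrm iy)^4}+O(y^{-5}).$$
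Hence $|I(y)|\sim c\,y^{-11/2}$ with $c>0$, which contradicts (14).

*Step 5: positive profiles.* For $g=1,2,3$, let group $g$ have $n_g$ rows. Give column $g$ variance $\varepsilon$ on group $g$ and variance $1$ elsewhere. For each $g$, add $n_g-1$ columns with variance $1/\varepsilon$ on group $g$ and variance $\varepsilon$ elsewhere. For $n=3$ this is (5).

Using the same standard Gaussians for every $\varepsilon$, write $\mathbf H=[\mathbf F_\varepsilon\ \ \varepsilon^{-1/2}\mathbf G_\varepsilon]$, where $\mathbf F_\varepsilon$ consists of the first three columns. As $\varepsilon\to0$, the blocks $\mathbf F_\varepsilon,\mathbf G_\varepsilon$ converge to independent matrices $\mathbf F_0,\mathbf G_0$.

Let $\mathbf N$ be an $n\times3$ matrix, chosen as a function of $\mathbf G_0$, whose $g$th column is a unit vector supported on group $g$ and orthogonal to the columns of $\mathbf G_0$. Then $\mathbf N^\dagger\mathbf F_0$ has independent Gaussian entries with profile $\mathbf J-\mathbf I$. It is almost surely invertible, and hence so is $[\mathbf F_0\ \ \mathbf G_0]$. The first three rows of $\mathbf H^{-1}$ converge to $(\mathbf N^\dagger\mathbf F_0)^{-1}\mathbf N^\dagger$, and the other rows converge to zero.

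Thus $\lambda_{\min}=\|\mathbf H^{-1}\|^{-2}$ converges to the smallest eigenvalue for the profile $\mathbf J-\mathbf I$. By the closure property, it is not a mixture for any sufficiently small $\varepsilon$. ∎

### D. Proof of Theorem 4

Let $N=n^2$ and
$$v(t)=K_{\mathbf A}\pi^{-N}\operatorname{vol}\{\mathbf X\in\mathbb C^{n\times n}:\mathbf X\mathbf X^\dagger\succeq\mathbf I,\ Q(\mathbf X)\le t\}.$$
Then $0\le v(t)\le t_+^N/N!$, and scaling gives
$$S(x)=x^N\int e^{-xt}\,dv(t). \tag{17}$$
So $S$ is the Laplace transform of the real tempered distribution $\mu=v^{(N+1)}$. Formula (17) extends $S$ to $\operatorname{Re}x>0$, with $|S(1+\mathrm iy)|\le(1+|y|)^N$. It remains to locate the support of $\mu$.

*Lower end.* By linear programming duality, there are real $r_i,s_j$ with $r_i+s_j\le a_{ij}$ and $\sum_i(r_i+s_i)=t_-$. Let $\mathbf X\mathbf X^\dagger\succeq\mathbf I$. For index sets $I,J$, the vectors $\mathbf z$ supported on $J$ with $\mathbf X\mathbf z$ supported on $I$ form a space of dimension at least $|I|+|J|-n$. Since $\|\mathbf X\mathbf z\|\ge\|\mathbf z\|$, we get
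$$\sum_{i\in I,\,j\in J}|x_{ij}|^2\ge|I|+|J|-n .$$
Apply this to $I_\tau=\{i:r_i>\tau\}$ and $J_\tau=\{j:s_j>-\tau\}$, and integrate over $\tau\in\mathbb R$:
$$Q(\mathbf X)\ge\sum_{i,j}(r_i+s_j)_+|x_{ij}|^2\ge\int\left(|I_\tau|+|J_\tau|-n\right)d\tau=t_-.$$
Hence $v$ and $\mu$ vanish below $t_-$.

*Upper end.* For unitary $\mathbf U,\mathbf V$ and $\sigma\in\mathbb R^n$, put $q(\sigma)=Q(\mathbf U\operatorname{diag}(\sigma)\mathbf V)$. Extend this real quadratic form polynomially to $\mathbb C^n$. The Haar average of $e^{-q(\sigma)}$ is entire and even in each $\sigma_k$. It therefore equals $G(\sigma_1^2,\dots,\sigma_n^2)$ for an entire function $G$. The singular value decomposition gives
$$S(x)=c\int_{\mathbb R_+^n}\prod_{k<l}(\lambda_k-\lambda_l)^2\,G(\lambda_1+x,\dots,\lambda_n+x)\,d\lambda. \tag{18}$$

For complex $x$, write $\lambda_k+x=(\xi_k+\mathrm i\eta_k)^2$. Then $\xi_k^2\ge(\lambda_k-|x|)_+$ and $\eta_k^2\le|x|$. The squared moduli of the entries of a contraction form a doubly substochastic matrix, so $Q\le t_+$ on contractions. Consequently,
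$$\operatorname{Re}q(\xi+\mathrm i\eta)=q(\xi)-q(\eta)\ge\min_{i,j}a_{ij}\sum_k(\lambda_k-|x|)_+-t_+|x| .$$
Thus (18) extends $S$ to an entire function with $|S(x)|\le C(1+|x|)^Ne^{t_+|x|}$.

The function $y\mapsto S(1+\mathrm iy)$ is the Fourier transform of $e^{-t}\mu$. It is entire, has exponential type at most $t_+$, and grows at most polynomially on the real line. By the Paley–Wiener–Schwartz theorem [11, Ch. VII], $\mu$ is supported in $[-t_+,t_+]$. Uniqueness follows from the injectivity of the Laplace transform. ∎

### E. Proof of Corollaries 1 and 2

Let $\mathbf V^\dagger$ consist of the first $k$ rows of $\mathbf U$. Then $Q(\mathbf U)$ is the right side of (6) with $\mathbf\Pi=\mathbf V\mathbf V^\dagger$. The matrix $(\mathbf A\odot\mathbf U)\mathbf A_2^{-1}\mathbf U^\dagger$ is block triangular, with diagonal blocks $\mathbf V^\dagger\mathbf\Sigma^{-1}\mathbf V$ and $\mathbf I$. Hence
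$$K_{\mathbf A}\,w_{\mathbf A}(\mathbf U)^{-n}=(\det\mathbf\Sigma)^{-k}\det(\mathbf V^\dagger\mathbf\Sigma^{-1}\mathbf V)^{-n}. \tag{19}$$
This is the complex form of Chikuse's matrix angular central Gaussian density [12]. Indeed, write an $n\times k$ matrix with independent $\mathcal{CN}(\mathbf 0,\mathbf\Sigma)$ columns as $\mathbf V\mathbf P^{1/2}$. The Jacobian is proportional to $(\det\mathbf P)^{n-k}$, and integrating over $\mathbf P\succ\mathbf 0$ gives (19) as the density of $\mathbf V$. Corollary 1 now follows from case 1 of Theorem 2.

For $n=2$ and $k=1$, let $g_1,g_2$ be the underlying standard Gaussians. The variable $u=|g_1|^2/(|g_1|^2+|g_2|^2)$ is uniform on $[0,1]$, and
$$\Pi_{11}=\frac{up_2}{up_2+(1-u)p_1},\qquad T=\Pi_{11}(a_{11}+a_{22})+(1-\Pi_{11})(a_{12}+a_{21}).$$
This gives (7). If $p_1\neq p_2$, then $T=\gamma+\delta/p$, where $p=up_2+(1-u)p_1$ is uniform between $p_1$ and $p_2$. The bracket in (8) has derivative $e^{-\delta x/p}$ with respect to $p$, which proves (8). ∎

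### F. Proof of Proposition 1

By Theorem 4, $T$ is bounded, so $a(\mathbf\Phi)=-S'(0)=\mathbb E\,T$. Jensen's inequality gives $S(x)\ge e^{-a(\mathbf\Phi)x}$. This is the lower bound in (11), and with (9) it proves (10).

For the upper bound, put $m=\min a_{ij}$. Since $T\ge nm$, Taylor's formula gives
$$S(x)-e^{-a(\mathbf\Phi)x}\le\tfrac12x^2e^{-nmx}\operatorname{Var}T\le\frac{2\operatorname{Var}T}{e^2n^2m^2}. \tag{20}$$

Realize $\mathbf\Pi$ as the projection onto the range of $\mathbf Z=\mathbf\Sigma^{1/2}\mathbf V$, where $\mathbf V$ consists of $k$ columns of a Haar unitary $\mathbf U$. With $\mathbf Z^+$ the pseudoinverse, $d\mathbf\Pi$ is the sum of $(\mathbf I-\mathbf\Pi)\,d\mathbf Z\,\mathbf Z^+$ and its adjoint. These two terms are orthogonal, and $\mathbf\Sigma$ has condition number at most $L^2$. So $\|d\mathbf\Pi\|_F\le\sqrt2\,L\,\|d\mathbf U\|_F$, and (6) gives
$$|\nabla T|^2\le2L^2\|\mathbf A_1-\mathbf A_2\|_F^2\le2nL^2(L-1)^2m^2 .$$

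For the Frobenius metric, the eigenvalues of the Laplacian on $U(n)$ are the Casimir values $\sum_i\kappa_i^2+\sum_{i<j}(\kappa_i-\kappa_j)$, over integers $\kappa_1\ge\dots\ge\kappa_n$. The smallest nonzero value is $n$. The Poincaré inequality therefore gives $\operatorname{Var}T\le2L^2(L-1)^2m^2$. Substituting in (20) and using $4<e^2$ proves (11). ∎
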